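# Tight Bounds on the Gain from Optimizing Conditional Value-at-Risk in Network Dynamic Pricing with Independent Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Sellers of perishable capacity are often risk averse, and a growing literature computes pricing policies for them. How much these policies gain over the ordinary expected-revenue policy has mainly been studied by simulation. We determine the worst-case order of this gain for $n$ products on an arbitrary resource network. Prices are continuous. Demand is known, independent across periods, free of substitution, and may vary over time. The willingness-to-pay lies in $[0,1]$ and satisfies uniform smoothness and regularity conditions. We prove that no policy improves on the Conditional Value-at-Risk (CVaR) of the risk-neutral optimal policy at level $\alpha$ by more than
$$K\Big(\log(1/\alpha)+\sqrt{n\log(1/\alpha)}\Big),$$
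where $K$ depends only on the regularity constants. The horizon, the capacities and the network structure do not enter. The bound is attained up to a constant factor for every $n$ and every $\alpha\le1/2$. Related bounds hold for expected utility, revenue targets and entropy-robust pricing. For one product with stationary demand and scarce capacity proportional to the horizon $T$, every fixed price eventually loses at least order $\sqrt T$ in CVaR against risk-neutral dynamic pricing. This reverses the ranking observed in small instances.

**Keywords:** Revenue Management, Dynamic Pricing, Risk Aversion, Conditional Value-at-Risk, Bid Prices

## 1 Introduction

In dynamic pricing, a firm adjusts its prices over a finite horizon to earn as much as possible from a given stock. The classical models (Gallego and van Ryzin 1994, 1997) maximize expected revenue. This suits an airline that repeats the same sale every day. It is less convincing for a seller whose survival depends on a few events, and many authors have therefore turned to risk-averse criteria.

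A prominent criterion is CVaR, the average revenue over the worst $\alpha$-fraction of outcomes. Gönsch et al. (2018) derive the CVaR-optimal policy for one unit of one product and treat larger stocks numerically. In their experiments with ten periods, even a risk-averse fixed price often beats the risk-neutral dynamic policy. The relative differences shrink in their larger instances, but no rate is given.

This raises a basic question: how much does a firm lose by pricing as if it were risk neutral? Azuma's inequality bounds the loss by order $\sqrt{T\log(1/\alpha)}$. Revenue does fluctuate on the scale $\sqrt T$, so one might expect a policy that tracks its accumulated revenue to remove a fixed share of this risk. We show that it cannot.

Our results concern networks with independent periods, no substitution, and bounded, smooth, regular demand curves (Section 3.1). We contribute the following:

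- The risk-neutral optimal policy is nearly CVaR-optimal at all levels simultaneously. Its loss is at most of order $\log(1/\alpha)+\sqrt{n\log(1/\alpha)}$ in every instance, without any scaling, stationarity or non-degeneracy assumption (Theorem 1).
- This order is the best possible for every $n$ and every $\alpha\le1/2$ (Theorem 2).
- A heuristic that reacts to its own sales and loses $\varepsilon$ in expected revenue has a CVaR loss of the same order, plus at most $3\varepsilon/\alpha$ (Theorem 3).
- For one product in a large stationary market with scarce capacity, the best risk-averse fixed price loses at least order $\sqrt T$ (Proposition 1).

We do not optimize $K$, so the results describe orders of magnitude. They are consistent with large percentage gains when only a few units are sold. The assumptions also matter: the gain can grow like $T$ under a common demand shock, and like $\sqrt T$ when fares are fixed.

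Section 2 discusses related work and Section 3 sets up the model. Section 4 states the bounds. Section 5 examines fixed prices and the role of the assumptions, and Section 6 concludes. The supplement contains the proofs.

## 2 Literature review

### 2.1 Risk-averse pricing

Gönsch (2017) surveys the field. The criteria studied include a variance penalty (Feng and Xiao 1999), a revenue target (Levin et al. 2008), expected utility (Li and Zhuang 2009), and robustness in relative entropy (Lim and Shanthikumar 2007). These papers characterize or compute the policy that is optimal for the chosen criterion.

Our starting point is Gönsch et al. (2018). They use the decomposition of Pflug and Pichler (2016), in which the probability level of CVaR changes randomly as information arrives. Hau et al. (2023) show that the resulting recursion need not be exact for optimization in general Markov decision processes. We use only the random probability level of a fixed policy, and we compare against the true optimum.

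The closest guarantees we know come from mechanism design. For regular valuations, Sundararajan and Yan (2010) give multi-unit mechanisms that achieve a constant fraction of the optimal expected utility for all concave utilities at once. Bhalgat et al. (2011) obtain a fraction close to $1-1/e$ with sequential prices and a known utility. These guarantees are multiplicative and use auctions as the benchmark. We know of no published horizon-independent additive bound on the gain from risk-averse pricing with limited inventory.

### 2.2 Risk-neutral network pricing

Under non-degeneracy conditions, re-solving heuristics lose $O(\log T)$ in expected revenue (Jasin 2014), and only $O(1)$ against the optimal policy (Wang and Wang 2022). Jiang et al. (2022) obtain $O(\log^2T)$ without such conditions for stationary demand without substitution. Theorem 3 converts bounds of this kind into CVaR bounds.

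Our proof borrows three ideas. The first is to express pricing through marginal revenue (Myerson 1981, Bulow and Roberts 1989). The second is that optimal bid prices form a martingale when sales are divisible (Akan and Ata 2009). The third is to combine a period-by-period coupling with the chain rule for entropy, as in transportation inequalities (Marton 1996, Talagrand 1996).

## 3 Modeling CVaR in network dynamic pricing

### 3.1 Setting and notation

A firm sells products $j=1,\dots,n$ in periods $t=1,\dots,T$, indexed forward in time. A nonnegative matrix $A$ describes resource consumption, and a nonnegative vector $C$ gives the capacities. A vector $s$ of cumulative sales is *feasible* if $As\le C$. The number of resources is arbitrary. We write $e_j$ for the unit vectors and set $e_0=0$.

In period $t$, a customer requests product $J_t$, where $J_t=0$ means that nobody arrives. Let $a_{tj}=\mathbb P(J_t=j)$. If $J_t=j\ge1$, her willingness-to-pay (WTP) is $r_{tj}(U_t)$, where $U_t$ is uniform on $(0,1)$ and $r_{tj}$ is the inverse demand curve. All $J_t$ and $U_t$ are independent.

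The firm chooses purchase probabilities $p_{tj}\in[0,1]$ by posting the prices $r_{tj}(p_{tj})$. Sales and total revenue are
$$Y_{tj}=1\{J_t=j,\ U_t<p_{tj}\},\qquad R^\pi=\sum_{t,j}r_{tj}(p_{tj})\,Y_{tj}.$$

Let $\mathcal F_t$ be generated by an independent random seed and by $(J_s,U_s)_{s\le t}$. A *policy* $\pi$ chooses $\mathcal F_{t-1}$-measurable $p_{tj}$, with $p_{tj}=0$ whenever another sale of $j$ would be infeasible. It is *sales-based* if it uses only the seed and its own past sales.

Let $f_{tj}(p)=p\,r_{tj}(p)$ be the revenue curve and $\varphi_{tj}=f_{tj}'$ the marginal revenue. We drop the indices when no confusion can arise. Throughout, there are constants $\beta\ge1$ and $\gamma\in(0,1)$ such that the following holds for all $t$ and $j$:

**A.1.** The curve $r:[0,1]\to[0,1]$ is strictly decreasing and continuously differentiable. Both $r$ and $\varphi$ are $\beta$-Lipschitz.

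**A.2.** There is $p^\circ=p^\circ_{tj}\in(0,1-\gamma]$ with $\varphi(p^\circ)=0$. Moreover, $\varphi(x)-\varphi(y)\ge\gamma(y-x)$ whenever $0\le x\le p^\circ$ and $x\le y\le1$.

Uniform WTP satisfies these conditions with $\beta=2$ and $\gamma=1/2$. Every demand function admitted by Gönsch et al. (2018) satisfies them for some $\beta$ and $\gamma$ (Supplement S.1).

### 3.2 Risk-neutral dynamic pricing

Let $V_t(s)$ be the optimal expected revenue after period $t$, given sales $s$. Then $V_T=0$ and
$$V_{t-1}(s)=V_t(s)+\sum_{j=1}^n a_{tj}H_{tj}\big(\Delta_{tj}(s)\big),\qquad H(\lambda)=\max_{p\in[0,1]}\{f(p)-\lambda p\}.\tag{1}$$
Here $\Delta_{tj}(s)=V_t(s)-V_t(s+e_j)\ge0$ is the opportunity cost. We set it to $1$ if $s+e_j$ is infeasible.

The risk-neutral policy $\pi^N$ uses the unique maximizer in (1). This is the $p\in[0,p^\circ]$ with $\varphi(p)=\min\{\Delta,\varphi(0)\}$. The policy is sales-based, and its revenue $R^N$ takes finitely many values and has mean $V^N=V_0(0)$. The *expected regret* of a policy is $\varepsilon(\pi)=V^N-\mathbb E R^\pi\ge0$.

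### 3.3 Problem statement

A *density* is a random variable $Z\ge0$ with $\mathbb EZ=1$. Its *entropy* is $\mathbb E[Z\log Z]$. For $\alpha\in(0,1]$,
$$\mathrm{CVaR}_\alpha(R)=\min\{\mathbb E[ZR]:\ Z\text{ is a density},\ Z\le1/\alpha\}.\tag{2}$$
One minimizer equals $1/\alpha$ below the $\alpha$-quantile of $R$, zero above it, and a suitable constant at it. We call it the *tail density* of $R$. It is a function of $R$, and its entropy is at most $\log(1/\alpha)$.

We study
$$\mathrm{Gain}_\alpha=\sup_\pi\mathrm{CVaR}_\alpha(R^\pi)-\mathrm{CVaR}_\alpha(R^N).$$

## 4 Bounds on the gain from risk-averse pricing

### 4.1 Upper bound

**Theorem 1** *Assume A.1 and A.2. There is a constant $K$, depending only on $\beta$ and $\gamma$, such that the following holds with $B(L)=K(L+\sqrt{nL})$. If a density $Z$ is a function of $R^N$ and has entropy at most $L$, then every policy $\pi$ satisfies*
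$$\mathbb E[ZR^\pi]\le\mathbb E[ZR^N]+B(L).\tag{3}$$
*In particular, $\mathrm{Gain}_\alpha\le B(\log(1/\alpha))$ for every $\alpha\in(0,1]$.*

The proof is given in Supplement S.2–S.5. To see the idea, let $Z$ be the tail density of $R^N$. The random probability level $\alpha_t=\alpha\,\mathbb E[Z\mid\mathcal F_t]$ is a martingale in $[0,1]$. Its relative changes distort the purchase probabilities. The expected sum of the squared distortions is of order at most $\log(1/\alpha)$, however long the horizon. Because the risk-neutral price satisfies a first-order condition, adapting it to a distortion of size $\theta$ gains only order $\theta^2$ within one period.

The difficulty is that a policy can also move capacity between periods and products, and the value function of a network need not be concave. We show that it can be replaced by a concave relaxation at a cost of at most $n$. The bid prices of this relaxation then force all good policies to post similar prices.

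### 4.2 Lower bound

**Theorem 2** *There is an absolute constant $c>0$ with the following property. For every $n\ge1$ and $\alpha\in(0,1/2]$, some instance with $n$ products and uniform WTP has*
$$\mathrm{Gain}_\alpha\ge c\Big(\log(1/\alpha)+\sqrt{n\log(1/\alpha)}\Big).$$

The proof is given in Supplement S.6. The first term comes from lowering prices to avoid very poor sales. The second arises when indivisible capacity forces a choice between a safe and a risky group of products.

### 4.3 Heuristic policies

In a large network, (1) cannot be solved exactly. The next result covers approximate solutions.

**Theorem 3** *Under A.1 and A.2, every sales-based policy $\pi$ satisfies, for all $\alpha\in(0,1]$,*
$$\sup_{\pi'}\mathrm{CVaR}_\alpha(R^{\pi'})-\mathrm{CVaR}_\alpha(R^\pi)\le\frac{3\,\varepsilon(\pi)}{\alpha}+2B(\log(1/\alpha)).$$

Thus, for fixed $n$ and $\alpha$, constant or polylogarithmic expected regret in this model implies a CVaR loss of the same order. The heuristic does not need to know $\alpha$.

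### 4.4 Other risk criteria

**Corollary 1** *Under A.1 and A.2, the following statements hold for every policy $\pi$ and every $L\ge0$.*

1. *Let $\mathrm{Rob}_L(R)$ be the infimum of $\mathbb E[ZR]$ over densities of entropy at most $L$. Then $\mathrm{Rob}_L(R^\pi)\le\mathrm{Rob}_L(R^N)+B(L)$.*
2. *Let $u:\mathbb R\to\mathbb R$ be concave and differentiable with $u'>0$. If $u'$ varies by at most a factor $e^L$ over the values of $R^N$, then $\mathbb E\,u(R^\pi-B(L))\le\mathbb E\,u(R^N)$.*
3. *For every revenue target $\tau$, we have $\mathbb E(\tau-R^N)^+\le\mathbb E(\tau-R^\pi)^++K\sqrt n$.*

The second statement says that such a firm would pay at most $B(L)$ for the right to abandon the risk-neutral policy. Theorem 3 and Corollary 1 are proved in Supplement S.5.

## 5 Examples

### 5.1 Comparison with fixed prices

Consider the setting of Gönsch et al. (2018): one product, $C$ units, one customer in each period, and a stationary demand curve. The *run-out policy* sets the purchase probability to the remaining stock divided by the number of remaining periods.

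**Proposition 1** *Assume A.1 and A.2, fix $\alpha\in(0,1]$, and let $T\to\infty$ with $C/T$ converging to a point of $(0,p^\circ)$. There is $c>0$ such that, for large $T$, every fixed-price policy $\pi$ satisfies*
$$\mathrm{CVaR}_\alpha(R^\pi)\le\mathrm{CVaR}_\alpha(R^N)-c\sqrt T.$$
*The run-out policy is within $O(\log T)$ of the optimal CVaR.*

The proof is given in Supplement S.7. In this regime, adjusting prices is worth at least order $\sqrt T$, whereas accounting for risk is worth at most a constant.

### 5.2 Settings with unbounded gains

**A common demand shock.** Let $k$ be even, $T=2k$ and $C=k/2$, with uniform WTP. A customer arrives in each of the first $k$ periods. A fair coin, revealed afterwards, decides whether customers arrive in all remaining periods or in none.

Suppose a policy sells $xk$ units on average in the first half. By Jensen's inequality, its expected revenue is at most $k[f(x)+\frac12f(\frac12-x)]$, where $f(x)=x(1-x)$. The unique maximizer is $x=1/3$, and one fixed price for each half attains the maximum up to $o(k)$. Hence the risk-neutral optimum has $x\to1/3$.

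For fixed $\alpha\le1/2$, its CVaR is at most its mean revenue given that demand stops. This is at most $(2/9+o(1))k$. The fixed price $1/2$ achieves a CVaR of $(1/4-o(1))k$, so the gain is linear in $T$.

**Fixed fares.** Let the capacity $k$ be even. First, $k$ customers request the fare $1/2$. Then a $\mathrm{Bin}(k,1/2)$ number request the fare $1$. The firm can only accept or reject, so it faces a CVaR newsvendor problem (see Gotoh and Takano 2007).

Reserving $k/2+x\sqrt k/2$ units for the high fare yields
$$\tfrac34k+\tfrac12\sqrt k\,\big(\min\{x,\zeta_k\}-x/2\big),$$
where $\zeta_k$ is the standardized binomial variable. The risk-neutral choice is $x=0$. In the normal limit, the CVaR of the bracket has derivative $(1-\frac1{2\alpha})^+-\frac12$ at $x=0$. This is negative for every $\alpha<1$, so a slightly negative $x$ gains order $\sqrt k$.

## 6 Conclusions

For network pricing with independent, smooth and regular demand, the worst-case gain from optimizing CVaR at a level $\alpha\le1/2$ has order $\log(1/\alpha)+\sqrt{n\log(1/\alpha)}$. The risk-neutral optimal policy meets this guarantee at every level at once.

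### 6.1 Managerial implications

A firm with continuous prices and a large sales volume per product can do little about the downside risk created by independent customers. It gains little by calibrating $\alpha$ or by making prices depend on accumulated revenue. Percentage gains from small simulations should therefore not be extrapolated to large markets. Risk-averse optimization can still be valuable when few units of each product are sold, when demand shocks are shared, or when fares cannot move.

### 6.2 Future research

The main open case is substitution between products, because our proof treats each customer as interested in one product. It would also be useful to find the best constant $K$ for common demand curves, and to quantify the gain under weak dependence between periods.

## Supplement: Proofs

In S.1–S.5, the symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\beta$ and $\gamma$.

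### S.1 Properties of the demand curves

For $x\ge0$, let $\bar f(x)=f(\min\{x,p^\circ\})$ and $\bar\varphi=\bar f'$. For $p\in[0,1]$, let
$$w(p)=\bar f(p)-f(p),\qquad m(p)=r(p)-\bar\varphi(p).$$
Finally, let $\chi(x)=\min\{x^2,|x|\}$.

By A.1 and A.2, $\bar\varphi$ is nonincreasing, is $\beta$-Lipschitz, and takes values in $[0,1]$. Hence, for $p,q\ge0$,
$$0\le\bar f(p)+(q-p)\bar\varphi(p)-\bar f(q)\le\beta\chi(q-p).\tag{S1}$$
Integrating A.2 from $p^\circ$ gives
$$w(p)\ge\tfrac\gamma2\big((p-p^\circ)^+\big)^2.\tag{S2}$$
Since $m(0)=0$, we also have
$$|m(p)-m(p')|\le2\beta|p-p'|,\qquad|m(p)|\le2\beta p.\tag{S3}$$

We next check that properties P.1–P.4 of Gönsch et al. (2018) imply our assumptions. In terms of inverse demand, they state that $r\in C^2[0,1]$, $r'<0$, $r(0)=1$, $r(1)=0$ and $rr''<2(r')^2$. This gives A.1.

Wherever $\varphi(p)\ge0$, we have $p|r'|\le r$. Therefore $pr''<2|r'|$ and $\varphi'=2r'+pr''<0$ at such points. As $\varphi(0)>0>\varphi(1)$, there is a unique zero $p^\circ\in(0,1)$, and $\varphi<0$ beyond it. Extend the quotient $(\varphi(x)-\varphi(y))/(y-x)$ by $-\varphi'(x)$ on the diagonal. It is then continuous and positive on the compact set in A.2, so A.2 holds for small $\gamma$.

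### S.2 A concave relaxation

Let $v_t=\bar\varphi_{t,J_t}(U_t)\in[0,1]$, with $v_t=0$ if $J_t=0$. For $y\le p^\circ$,
$$\mathbb E\big[v_t\,1\{J_t=j,\ U_t<y\}\big]=a_{tj}f_{tj}(y).\tag{S4}$$

Define the penalty $g(s)=M\sum_i\big((As-C)_i^+\big)^2$ on $\mathbb R^n$. It is convex, nondecreasing and continuously differentiable, and it vanishes on feasible vectors. Choose $M$ so large that $g\ge T$ at every infeasible point of $\{0,\dots,T\}^n$. Set
$$W_T=-g,\qquad W_{t-1}(s)=\mathbb E\max_{x\in[0,1]}\{v_tx+W_t(s+xe_{J_t})\}.$$
By induction, each $W_t$ is finite, concave and nonincreasing.

Each $W_t$ is also continuously differentiable. Suppose this holds for $W_t$, and let $x(s)$ be the smallest maximizer at $s$. The function
$$s'\mapsto\mathbb E[v_tx(s)+W_t(s'+x(s)e_{J_t})]$$
is a differentiable minorant of the concave function $W_{t-1}$ and touches it at $s$. Hence $W_{t-1}$ is differentiable at $s$, with
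$$\nabla W_{t-1}(s)=\mathbb E\,\nabla W_t(s+x(s)e_{J_t}).\tag{S5}$$
A differentiable concave function has a continuous gradient, which completes the induction.

Let $S_0=0$, let $x_t$ be the smallest maximizer at $S_{t-1}$, and put $S_t=S_{t-1}+x_te_{J_t}$. Then $W_0(0)=\mathbb E[\sum_tv_tx_t-g(S_T)]$.

By (S5), the bid prices $\mu_t=-\nabla W_t(S_t)$ form a bounded nonnegative martingale. Consequently, $\nu_{tj}=\min\{\mu_{tj},1\}$ is a supermartingale in $[0,1]$. With $\mu_{t0}=0$, the optimality conditions read
$$x_t>0\ \Rightarrow\ v_t\ge\mu_{t,J_t},\qquad x_t<1\ \Rightarrow\ v_t\le\mu_{t,J_t}.\tag{S6}$$

**Lemma 1** *We have $W_0(0)\le V^N+n$.*

*Proof.* On $\{J_t=j\}$ with $j\ge1$, let $\hat x_t=\lfloor S_{tj}\rfloor-\lfloor S_{t-1,j}\rfloor\in\{0,1\}$. Set $\hat x_t=0$ if $J_t=0$.

Given the past and $J_t=j$, the maximizer $x_t$ is nonincreasing in $U_t$ and vanishes for $U_t\ge p^\circ$. The same is true of $\hat x_t$. Thus $\hat x_t=1\{U_t<p_{tj}\}$ almost surely, for some $\mathcal F_{t-1}$-measurable $p_{tj}\le p^\circ$.

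Consider the policy that uses these probabilities but closes any product it cannot supply. If $\lfloor S_T\rfloor$ is feasible, this policy makes exactly the sales $\hat x_t$. Otherwise $g(S_T)\ge T\ge\sum_tv_t\hat x_t$. By (S4),
$$V^N\ge\mathbb E\Big[\sum_tv_t\hat x_t-g(S_T)\Big].$$

Let $b_{tj}$ be the fractional part of $S_{tj}$. It changes only if $J_t=j$ and $0<x_t<1$. In that case $v_t=\nu_{tj}$ by (S6). Therefore
$$\sum_tv_t(x_t-\hat x_t)=\sum_{j,t}\nu_{tj}(b_{tj}-b_{t-1,j})=\sum_j\Big[\nu_{Tj}b_{Tj}+\sum_tb_{t-1,j}(\nu_{t-1,j}-\nu_{tj})\Big].$$
Since $0\le b_{tj}\le1$ and $\nu$ is a supermartingale, each bracket has expectation at most
$$\mathbb E\nu_{Tj}+\sum_t\mathbb E(\nu_{t-1,j}-\nu_{tj})=\nu_{0j}\le1.$$
Summing over $j$ proves the claim. ∎

### S.3 Good policies post similar prices

In this section, $(J_t,U_t)$ has the distribution of Section 3.1, is adapted to some filtration $(\mathcal G_t)$, and is independent of $\mathcal G_{t-1}$. By (S5), $\mu_t$ is then also a $(\mathcal G_t)$-martingale.

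**Lemma 2** *There are $\bar p_{tj}\in[0,p^\circ]$, depending only on $(J_s,U_s)_{s<t}$, with the following property. Let $y_{tj}\in[0,p^\circ]$ be $\mathcal G_{t-1}$-measurable. Suppose the vector $S^y$ with components $\sum_t1\{J_t=j,\ U_t<y_{tj}\}$ is almost surely feasible. Put $G=V^N-\mathbb E\sum_{t,j}a_{tj}f_{tj}(y_{tj})$. Then*
$$\mathbb E\sum_{t,j}a_{tj}\big(y_{tj}^{3/2}-\bar p_{tj}^{\,3/2}\big)^2\lesssim n+G^+.$$

*Proof.* **Step 1: Duality.** Let $\xi_t=\sum_j1\{J_t=j,\ U_t<y_{tj}\}$. Convexity gives $0=g(S^y)\ge g(S_T)+\mu_T\cdot(S^y-S_T)$. Using Lemma 1, (S4) and the martingale property, we obtain
$$n+G\ \ge\ \mathbb E\Big[\sum_tv_t(x_t-\xi_t)-g(S_T)\Big]\ \ge\ \mathbb E\sum_t(v_t-\mu_{t,J_t})(x_t-\xi_t).\tag{S7}$$
Every term of the last sum is nonnegative by (S6).

**Step 2: Distance from an interval.** Fix $t$ and $j$, and condition on $\mathcal G_{t-1}$ and $J_t=j$. Let
$$\lambda_0=-\partial_jW_t(S_{t-1}),\qquad\lambda_1=-\partial_jW_t(S_{t-1}+e_j),$$
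so that $0\le\lambda_0\le\lambda_1$. Define $0\le\underline p\le\bar p\le p^\circ$ by
$$\varphi(\bar p)=\min\{\lambda_0,\varphi(0)\},\qquad\varphi(\underline p)=\min\{\lambda_1,\varphi(0)\}.$$
Up to a null set, there are three cases:

- If $U_t<\underline p$, then $x_t=1$ and $\mu_{tj}=\lambda_1=\varphi(\underline p)$.
- If $\underline p<U_t<\bar p$, then $0<x_t<1$ and $\mu_{tj}=\varphi(U_t)$.
- If $U_t>\bar p$, then $x_t=0$ and $\mu_{tj}=\lambda_0\ge\varphi(\bar p)$, with equality if $\bar p>0$.

By A.2, the term in (S7) is at least $\gamma(\underline p-U_t)$ when $y<U_t<\underline p$. It is at least $\gamma(U_t-\bar p)$ when $\bar p<U_t<y$. Integrating over $U_t$ and summing yields
$$\mathbb E\sum_{t,j}a_{tj}\operatorname{dist}\big(y,[\underline p,\bar p]\big)^2\le2(n+G)/\gamma.\tag{S8}$$

**Step 3: Length of the interval.** Under the same conditioning, view $\nu_{tj}$ as a function $\nu(u)$ of $U_t=u$. Its variance is $\iint_{u<u'}(\nu(u)-\nu(u'))^2\,du\,du'$. Restrict this integral to $u<\bar p<u'$. The three cases and A.2 give the lower bound
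$$(1-\bar p)\,\gamma^2\int_0^{\bar p}\big(\bar p-\max\{u,\underline p\}\big)^2du\ \ge\ \tfrac13\gamma^3\,\bar p\,(\bar p-\underline p)^2.$$
By the law of total variance, $\operatorname{Var}(\nu_{tj}\mid\mathcal G_{t-1})$ is at least $a_{tj}$ times this quantity.

Since $1-\nu_{tj}$ is a nonnegative submartingale,
$$\mathbb E(1-\nu_{tj})^2\ge\mathbb E(1-\nu_{t-1,j})^2+\mathbb E\operatorname{Var}(\nu_{tj}\mid\mathcal G_{t-1}).$$
For each $j$, the expected conditional variances therefore sum to at most $1$. Hence
$$\mathbb E\sum_{t,j}a_{tj}\,\bar p\,(\bar p-\underline p)^2\le3n/\gamma^3.\tag{S9}$$

Finally,
$$|y^{3/2}-\bar p^{\,3/2}|\le\tfrac32\operatorname{dist}\big(y,[\underline p,\bar p]\big)+\tfrac32\sqrt{\bar p}\,(\bar p-\underline p),$$
so (S8) and (S9) prove the lemma. ∎

### S.4 Comparing two policies under a distorted measure

Let $\pi$ be a sales-based policy and $\pi'$ any policy, with purchase probabilities $p$ and $p'$. Let $Z$ be a bounded density that is a function of $R^\pi$ and has entropy at most $L$. Define $d\mathbb Q=Z\,d\mathbb P$, and abbreviate
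$$\langle X\rangle=\mathbb E_{\mathbb Q}\sum_{t=1}^T\sum_{j=1}^na_{tj}X_{tj}.$$

By backward induction, $Z_t=\mathbb E[Z\mid\mathcal F_t]$ depends only on the seed and the sales of $\pi$ up to period $t$. On $\{Z_{t-1}>0\}$, the ratio $Z_t/Z_{t-1}$ therefore equals some $z_{tj}$ if $\pi$ sells $j$, and some $z_{t0}$ if it sells nothing. These values are $\mathcal F_{t-1}$-measurable. We assign the value $1$ to outcomes of conditional probability zero.

With $p_{t0}=0$, define for $j=0,\dots,n$ and $u\in[0,1]$
$$\Psi_{tj}(u)=z_{tj}\min\{u,p_{tj}\}+z_{t0}(u-p_{tj})^+.$$
Then $\mathbb Q(J_t=j,\ U_t<u\mid\mathcal F_{t-1})=a_{tj}\Psi_{tj}(u)$.

Put $q=\Psi(p)$ and $q'=\Psi(p')$. Under $\mathbb Q$, the two policies sell product $j$ with conditional probabilities $a_{tj}q_{tj}$ and $a_{tj}q'_{tj}$. Note that $q$ and $q'$ may exceed $1$. Define
$$G=V^N-\langle\bar f(q)\rangle,\qquad D=G+\langle w(p)\rangle,$$
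and define $G'$ and $D'$ in the same way from $q'$ and $p'$.

Evaluate $V_t$ and $\Delta$ along the sales of $\pi$. By (1), the conditional $\mathbb Q$-expected change of $V_t$ in period $t$ is $-\sum_ja_{tj}(H(\Delta)+\Delta q)$. Summing over $t$ gives
$$G=\langle H(\Delta)+\Delta q-\bar f(q)\rangle\ge0,\tag{S10}$$
where the sign follows from $\Delta\ge0$ and the definition of $H$. The same argument shows $G'\ge0$.

**Lemma 3** *Suppose that one of $\pi,\pi'$ is $\pi^N$. There is a random variable $\Gamma\ge0$, depending only on $\pi$, with $\mathbb E\Gamma=\varepsilon(\pi)$ and*
$$\mathbb E[ZR^{\pi'}]-\mathbb E[ZR^\pi]\le3\,\mathbb E[Z\Gamma]-\tfrac12G'+K\big(L+\sqrt{nL}\big),$$
*where $K$ depends only on $\beta$ and $\gamma$.*

*Proof.* **Step 1: Entropy bounds the distortions.** Let $\ell(z)=z\log z-z+1\ge0$. Write $\log Z=\log Z_0+\sum_t\log(Z_t/Z_{t-1})$ and take $\mathbb Q$-expectations. The first term contributes a nonnegative amount, and each ratio has conditional $\mathbb P$-mean $1$. Hence
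$$L\ge\big\langle p\,\ell(z_{tj})+(1-p)\,\ell(z_{t0})\big\rangle.$$
We have $\ell(z)\ge\chi(z-1)/4$. On $[0,2]$ this follows from $\ell''\ge1/2$, and beyond $2$ it follows from convexity.

Define
$$\eta=z_{tj}-1,\qquad\eta_0=(z_{t0}-1)\,1\{p'>p\},\qquad\kappa=p\,\chi(\eta)+\chi(\eta_0).$$
Because one policy is $\pi^N$, the inequality $p'>p$ implies $p\le p^\circ\le1-\gamma$. Therefore
$$\langle\kappa\rangle\le4L/\gamma.\tag{S11}$$
The distortions of the purchase probabilities are
$$\theta=q-p=\eta p,\qquad\theta'=q'-p'=\eta\min\{p,p'\}+\eta_0(p'-p)^+.$$
Since $\chi(cx)\le c\chi(x)$ for $c\in[0,1]$ and $\chi(2x)\le4\chi(x)$,
$$\chi(\theta)\le\kappa,\qquad\chi(\theta')\le4\kappa.\tag{S12}$$

**Step 2: Expanding the revenues.** We have $\mathbb E[ZR^\pi]=\langle q\,r(p)\rangle$ and
$$q\,r(p)=\big[\bar f(p)+\theta\bar\varphi(p)\big]-w(p)+\theta\,m(p).$$
By (S1), the bracket differs from $\bar f(q)$ by at most $\beta\chi(\theta)$. The same expansion holds for $\pi'$. With (S11) and (S12), this gives
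$$\mathbb E[ZR^{\pi'}]-\mathbb E[ZR^\pi]=D-D'+\langle\theta'm(p')-\theta m(p)\rangle+O(L).$$

If $p'\le p$, the expression in angle brackets equals $\eta\,(p'm(p')-p\,m(p))$. If $p'>p$, it equals $\eta p\,(m(p')-m(p))+\eta_0(p'-p)m(p')$. In both cases, (S3) bounds its absolute value by
$$4\beta\big(|\eta|p+|\eta_0|p'\big)|p-p'|.$$

Let $d=|p^{3/2}-p'^{\,3/2}|$, and note that $d\ge\sqrt{\max\{p,p'\}}\,|p-p'|$. The product $|\eta|p\,|p-p'|$ is at most $\sqrt\kappa\,d$ if $|\eta|\le1$, and at most $\kappa$ otherwise. The same two bounds apply to $|\eta_0|p'|p-p'|$, according to whether $|\eta_0|\le1$. By (S11) and the Cauchy–Schwarz inequality,
$$\mathbb E[ZR^{\pi'}]-\mathbb E[ZR^\pi]\le D-D'+O\Big(L+\sqrt{L\langle d^2\rangle}\Big).\tag{S13}$$

**Step 3: Constructing undistorted customers.** To apply Lemma 2 under $\mathbb Q$, we build a sequence $(\hat J_t,\hat U_t)$ with the original distribution. Enlarge the probability space by an independent randomizer for each period, and let $(\mathcal G_t)$ be the enlarged filtration.

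Let $I_t=\Psi_{t,J_t}(U_t)$. Given $\mathcal G_{t-1}$, the pair $(J_t,I_t)$ has density $a_{tj}$ on $\{j\}\times(0,\Psi_{tj}(1))$, for $j=0,\dots,n$. We distinguish two cases:

- If $I_t<1$, set $(\hat J_t,\hat U_t)=(J_t,I_t)$.
- Otherwise, draw $(\hat J_t,\hat U_t)$ from the density proportional to $a_{tj}\,1\{\Psi_{tj}(1)<u<1\}$.

Since $\sum_{j=0}^na_{tj}\Psi_{tj}(1)=1=\sum_{j=0}^na_{tj}$, the second case has conditional probability
$$\sum_{j=0}^na_{tj}(\Psi_{tj}(1)-1)^+=\sum_{j=0}^na_{tj}(1-\Psi_{tj}(1))^+.$$
It thus supplies exactly the missing mass. Under $\mathbb Q$, the pair $(\hat J_t,\hat U_t)$ has the distribution of Section 3.1 and is independent of $\mathcal G_{t-1}$.

Let $y=\min\{q,p^\circ\}$. Suppose $\hat J_t=j$ and $\hat U_t<y_{tj}$. Then $\hat U_t<\Psi_{tj}(p_{tj})\le\Psi_{tj}(1)$, so the first case occurred. As $\Psi_{tj}$ is nondecreasing, $J_t=j$ and $U_t<p_{tj}$.

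Every sale that $y$ makes to the constructed customers is therefore a sale of $\pi$. Because $A\ge0$, these sales are feasible. The same argument applies to $y'=\min\{q',p^\circ\}$ and $\pi'$.

We have $f(y)=\bar f(q)$ and $f(y')=\bar f(q')$. Applying Lemma 2 to $y$ and $y'$, with the same $\bar p$, gives
$$\big\langle(y^{3/2}-y'^{\,3/2})^2\big\rangle\lesssim n+G+G'.$$
Moreover, $|p-y|\le(p-p^\circ)^++\min\{|\theta|,1\}$. By (S2) and (S12), this yields $(p^{3/2}-y^{3/2})^2\lesssim w(p)+\kappa$, and likewise for $p'$ and $y'$. Therefore
$$\langle d^2\rangle\lesssim n+L+D+D'.$$
Insert this into (S13) and use $c\sqrt{L(D+D')}\le\frac12(D+D')+\frac12c^2L$. The result is
$$\mathbb E[ZR^{\pi'}]-\mathbb E[ZR^\pi]\le\tfrac32D-\tfrac12D'+O\big(L+\sqrt{nL}\big).\tag{S14}$$

**Step 4: Bounding $D$.** Along the sales of $\pi$, let
$$\lambda=\min\{\Delta,\varphi(0)\},\qquad h(x)=H(\lambda)+\lambda x-\bar f(x)\ge0.$$
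As $H(\lambda)=H(\Delta)$, equation (S10) gives
$$D=\langle h(q)+w(p)+(\Delta-\lambda)q\rangle.\tag{S15}$$
Define
$$\Gamma=\sum_{t,j}\Big[a_{tj}\big(h(p)+w(p)\big)+(\Delta-\lambda)Y_{tj}\Big]\ge0,$$
where $Y$ denotes the sales of $\pi$. Then $\mathbb E[Z\Gamma]=\langle h(p)+w(p)+(\Delta-\lambda)q\rangle$. In the special case $Z=1$, we have $q=p$ and $D=\varepsilon(\pi)$. Thus (S15) shows $\mathbb E\Gamma=\varepsilon(\pi)$.

The function $h$ is convex, and $h'$ is $\beta$-Lipschitz with $|h'|\le1$. Both $h$ and $h'$ vanish at the point of $[0,p^\circ]$ where $\varphi=\lambda$. Integrating from this point gives $h'(p)^2\le2\beta h(p)$.

It follows that $|h'(p)\theta|\le h(p)+\beta\theta^2/2$. We also have $|h'(p)\theta|\le|\theta|$. Together with (S1), these bounds yield
$$h(q)\le h(p)+h'(p)\theta+\beta\chi(\theta)\le2h(p)+2\beta\chi(\theta).$$
By (S11), (S12) and (S15), $D\le2\,\mathbb E[Z\Gamma]+O(L)$. Substituting into (S14) and using $D'\ge G'$ completes the proof. ∎

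### S.5 Proofs of Theorem 1, Theorem 3 and Corollary 1

*Proof of Theorem 1.* Apply Lemma 3 with $\pi=\pi^N$. The density $Z$ is bounded because $R^N$ takes finitely many values. Moreover, $\Gamma=0$ almost surely because $\varepsilon(\pi^N)=0$. Since $G'\ge0$, we obtain (3).

Now let $Z$ be the tail density of $R^N$. By (2) and (3), every policy $\pi'$ satisfies
$$\mathrm{CVaR}_\alpha(R^{\pi'})\le\mathbb E[ZR^{\pi'}]\le\mathrm{CVaR}_\alpha(R^N)+B(\log(1/\alpha)).\qquad∎$$

*Proof of Theorem 3.* Apply Lemma 3 with $\pi'=\pi^N$ and the tail density $Z$ of $R^\pi$. Since $\mathbb E[Z\Gamma]\le\varepsilon(\pi)/\alpha$,
$$\mathrm{CVaR}_\alpha(R^N)\le\mathbb E[ZR^N]\le\mathrm{CVaR}_\alpha(R^\pi)+3\varepsilon(\pi)/\alpha+B(\log(1/\alpha)).$$
Combine this with Theorem 1. ∎

*Proof of Corollary 1.* For statement 1, replace a density $Z$ by $\mathbb E[Z\mid R^N]$. This preserves $\mathbb E[ZR^N]$ and, by Jensen's inequality, does not increase the entropy. Apply (3) and take the infimum.

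For statement 2, the density $Z=u'(R^N)/\mathbb E\,u'(R^N)$ is at most $e^L$. By concavity and (3),
$$\mathbb E\,u(R^\pi-B(L))-\mathbb E\,u(R^N)\le\mathbb E[u'(R^N)]\cdot\mathbb E\big[Z(R^\pi-B(L)-R^N)\big]\le0.$$

For statement 3, we may assume $\alpha=\mathbb P(R^N<\tau)>0$. With $Z=1\{R^N<\tau\}/\alpha$, inequality (3) gives
$$\mathbb E(\tau-R^\pi)^+\ge\alpha\,\mathbb E[Z(\tau-R^\pi)]\ge\mathbb E(\tau-R^N)^+-\alpha B(\log(1/\alpha)).$$
Both $\alpha\log(1/\alpha)$ and $\alpha\sqrt{\log(1/\alpha)}$ are at most $1/2$, so $\alpha B(\log(1/\alpha))\le K\sqrt n$. ∎

### S.6 Proof of Theorem 2

Let $b=\lfloor\log_2(1/\alpha)\rfloor\ge1$. Since $b\ge\frac12\log(1/\alpha)$, it suffices to obtain a gain of order $b+\sqrt{nb}$. Products not used below receive no requests.

**Case 1: $n<5b$.** Use one product with $T=C=b$ and a customer in every period. The risk-neutral policy always posts $1/2$. It earns nothing with probability $2^{-b}\ge\alpha$, so its CVaR is zero.

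At the fixed price $1/256$, the probability that at least half of the customers refuse is at most
$$2^b\,256^{-b/2}=8^{-b}\le2^{-b-2}\le\alpha/2.$$
Every density in (2) gives this event weight at most $1/2$. The CVaR of the fixed price is therefore at least $b/1024$. This suffices because $\sqrt{nb}\le\sqrt5\,b$.

**Case 2: $n\ge5b$.** Let $k=\lfloor n/5\rfloor\ge\max\{b,n/10\}$. Take $k$ *safe* products and $4k$ *risky* products. For each pair of a safe and a risky product, introduce a resource of capacity one, of which both need one unit. Each product can then be sold at most once, and a sale from either group blocks the other group.

Each safe product is first requested $M$ times, where $M$ is chosen below. Afterwards, each risky product is requested once.

Waiting for the risky requests yields an expected revenue of $k$. After a safe sale, at most $k-1$ more can be earned. The opportunity cost of a first safe sale is thus at least $1$, and $\pi^N$ never makes one. It offers every risky product at the price $1/2$, so
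$$R^N=k+\tfrac14\sum_{i=1}^{4k}\sigma_i$$
with independent uniform signs $\sigma_i$.

Split the signs into $b$ blocks, each of size at least $\lfloor4k/b\rfloor\ge3k/b$. Let $X_1,\dots,X_b$ be the block sums. Hölder's inequality and $\mathbb EX_i^4\le3(\mathbb EX_i^2)^2$ give
$$\mathbb E|X_i|\ge\frac{(\mathbb EX_i^2)^{3/2}}{(\mathbb EX_i^4)^{1/2}}\ge\sqrt{k/b}.$$
The variable $Z=\prod_i(1-\operatorname{sign}X_i)$ is a density bounded by $2^b\le1/\alpha$, and $\mathbb E[ZX_i]=-\mathbb E|X_i|$. By (2),
$$\mathrm{CVaR}_\alpha(R^N)\le k-\tfrac14\sqrt{kb}.$$

A policy that offers the safe products at the price $1-\delta$ sells all of them with probability at least $1-k(1-\delta)^M$. Choosing $\delta$ small and then $M$ large brings its CVaR arbitrarily close to $k$. Hence $\mathrm{Gain}_\alpha\ge\frac15\sqrt{kb}$. This suffices because $k\ge\max\{b,n/10\}$. ∎

### S.7 Proof of Proposition 1

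Write $\rho=C/T$. For large $T$, both $\varphi(\rho)$ and $f(\rho)-\rho\varphi(\rho)$ are at least some $c_0>0$. Concavity gives
$$\bar f(x)\le f(\rho)+\varphi(\rho)(x-\rho)\qquad(x\ge0),\tag{S16}$$
with slack at least $c_0$ at $x=0$. Summing over the periods shows that $V^N\le Tf(\rho)$.

Under the run-out policy, $p_1=\rho$ and $p_{t+1}=p_t+(p_t-Y_t)/(T-t)$. Thus $p_t$ is a martingale in $[0,1]$, and
$$\operatorname{Var}(p_t)\le\sum_{i\ge T-t+1}\frac1{4i^2}\le\frac1{2(T-t+1)}.$$
Since $\mathbb Ef(p_t)\ge f(\rho)-\frac\beta2\operatorname{Var}(p_t)$, this policy earns at least $Tf(\rho)-O(\log T)$ in expectation, as in Jasin (2014). Theorem 3 now proves the second claim. We also obtain $V^N\ge Tf(\rho)-O(\log T)$.

For the first claim, let $\pi'$ use a fixed purchase probability $p$ until the stock runs out. Apply Lemma 3 with $\pi=\pi^N$ and the tail density of $R^N$. This gives
$$\mathrm{CVaR}_\alpha(R^{\pi'})\le\mathrm{CVaR}_\alpha(R^N)-\tfrac12G'+B(\log(1/\alpha)).\tag{S17}$$

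Let $X=\sum_t1\{U_t<p\}$. The policy $\pi'$ leaves $(C-X)^+$ units unsold, so $\langle q'\rangle=C-\mathbb E_{\mathbb Q}(C-X)^+$. It also begins at least $(X-C)^+$ periods without stock, and $q'=0$ in those periods. Summing (S16) at $x=q'$ yields
$$\langle\bar f(q')\rangle\le Tf(\rho)-c_0\,\mathbb E_{\mathbb Q}|X-C|.$$
Consequently, $G'\ge c_0\,\mathbb E_{\mathbb Q}|X-C|-O(\log T)$.

Under $\mathbb P$, the variable $X$ is binomial, and $\mathbb P(X=i)$ is largest when $p=i/T$. By Stirling's formula, $\mathbb P(X=i)=O(T^{-1/2})$ uniformly in $p$ and in $|i-C|\le\sqrt T$. Hence there is $\delta>0$, independent of $p$, such that $\mathbb P(|X-C|\le\delta\sqrt T)\le\alpha/2$ for large $T$.

Because $Z\le1/\alpha$, this event has $\mathbb Q$-probability at most $1/2$. Therefore
$$G'\ge\tfrac12c_0\delta\sqrt T-O(\log T),$$
and (S17) completes the proof. ∎
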